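# Loss and delay added by an application at a FIFO link: sharp limits for bursts of *k* light probes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how accurately light probe packets can predict the quality of service (QoS) of an application when the cross traffic is only known to be stationary. We consider one FIFO link, probes of negligible size, and a buffer that discards only the work that does not fit. We prove that the joint laws of $k$ probe delays determine the steady-state loss rate added by any known application to within $C/k$ of the link capacity. The constant $C$ is universal, so it does not depend on the buffer size. With an infinite buffer, the same laws determine the packet delay distributions of a session of length $T$ to within $CT/k$ in Wasserstein distance. From $n$ independent bursts of $k$ probes, the minimax error for the added loss rate, and for the mean added delay divided by $T$, has exact order
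$$\frac1k+\frac1{\sqrt{k\log n}}+\frac1{\sqrt n}.$$
The lower bounds hold already for a constant-rate application.

*Key words:* Active measurements, QoS, loss rate, identifiability, minimax estimation, polynomial approximation

## 1. Introduction

An admission control tool must predict what will happen to a link if a new flow is accepted. Sending the flow itself may cause the congestion that the tool should prevent. Light probes are harmless, but they see a link that does not carry the flow.

Belzarena and Aspirot [1] propose to learn the QoS of an application from a statistic of short probe bursts. They note that the distribution of probe interarrival times misses the time correlation of the cross traffic, and they obtain better predictions from statistics of the queue size. Their consistency theorem takes for granted that the chosen statistic carries the necessary information. This leaves a basic question open. How much of the time structure of the traffic must a burst see, and how many bursts are then needed?

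Low-order information is known to be ambiguous [2, 3], and the usual remedy is to assume a traffic model such as Poisson arrivals. We assume no such model. For one link and probes of negligible size, we answer the question up to universal constants. To predict the added loss rate to within a small fraction $\delta$ of the capacity, it is necessary and sufficient that
$$k\gtrsim\frac1\delta,\qquad n\gtrsim\frac1{\delta^2},\qquad k\log n\gtrsim\frac1{\delta^2},$$
where $n$ is the number of independent bursts and $k$ the number of probes in each. The same holds for the mean added delay of a session at an infinite buffer, measured as a fraction of the session length.

The sufficiency is the main contribution. With $k$ probes one can estimate the idle fraction of a single time window only to within $k^{-1/2}$. The loss rate depends on much more than this fraction: it depends on the order of the busy and idle periods, at all time scales. Nevertheless it is determined to within $1/k$, and neither the order nor the number of scales costs even a logarithmic factor.

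Section 2 gives the model and the theorems. Section 3 introduces estimators with signed weights. Section 4 applies them to one time window, and section 5 to the steady state. Section 6 discusses earlier work and section 7 concludes. The proofs are in Appendix A.

## 2. Problem formulation and main results

Work is measured in transmission time, so the link has capacity one. The letters $c$ and $C$ denote positive universal constants.

**H 1.** *The link is FIFO, with buffer $b\in(0,\infty]$. When an arrival does not fit, only the excess work is lost. The cross traffic consists of packets, finitely many in each bounded interval. The workload $W(t)$ that it produces alone is a finite, right-continuous, stationary process.*

**H 2.** *The application is a packet flow with known law, independent of the cross traffic, with cumulative work $V$. In the* loss problem, *$b<\infty$ and the application is stationary with finite mean rate $r$. In the* delay problem, *$b=\infty$ and the application is a fixed finite sequence of packets, sent at distinct times in $(0,T]$.*

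**H 3.** *A burst is a set of at most $k$ instants, chosen before it is sent, possibly at random. It returns the values of $W$ at these instants and does not disturb the link. Different bursts see independent copies of $W$.*

In the loss problem, $\mathcal L$ is the increase that the application causes in the expected long-run work lost per unit time, whichever flow suffers it. In the delay problem, $\mathcal D$ is the expected delay of an application packet, averaged over the packets, minus the delay of a probe sent in its place without the application. Thus $\mathcal D$ is the error made by identifying the two delays.

The *marginals of order $k$* are the laws of all the vectors $(W(t_1),\dots,W(t_k))$.

The *constant-rate flow* sends equal packets periodically and uses half of the capacity. In the loss problem it has a uniform phase and any fixed packet length at most $b$. In the delay problem it has any fixed number $N\ge2$ of packets, sent at the times $iT/N$.

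**Theorem 1.** *Assume H 1 and H 2. If the workloads of two cross traffics have the same marginals of order $k$, then*
$$|\mathcal L-\mathcal L'|\le C/k,\qquad |\mathcal D-\mathcal D'|\le CT/k .$$
*In the delay problem, the two laws of the delay of any given packet are also within $CT/k$ in the Wasserstein-1 distance.*

*Conversely, take the constant-rate flow and any $k$, $b$ or $T$. There are two ergodic cross traffics with the same marginals of order $k$ and with $|\mathcal L-\mathcal L'|\ge c/k$, respectively $|\mathcal D-\mathcal D'|\ge cT/k$.*

**Theorem 2.** *Assume H 1 to H 3. For $k\ge1$ and $n\ge2$ put*
$$\varrho=\frac1k+\frac1{\sqrt{k\log n}}+\frac1{\sqrt n}.$$
*In each problem there is a design of $n$ bursts, depending only on $k$, $n$ and $b$ or $T$, with the following property. For every application there is an estimator such that, for every cross traffic,*
$$E|\widehat{\mathcal L}-\mathcal L|\le C\varrho,\qquad\text{respectively}\qquad E|\widehat{\mathcal D}-\mathcal D|\le CT\varrho .$$
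*For the constant-rate flow, every design and estimator has worst-case expected error at least $c\varrho$, respectively $cT\varrho$. This holds even if each burst is designed from the results of the earlier ones.*

The same proof gives a statement about traffic models that does not involve probes.

**Corollary 3.** *Let $(a_i)$ be a stationary sequence in $[0,1]$ that feeds the queue $Q_{i+1}=\min\{b,(Q_i+a_i-s)^+\}$, where $0\le s\le1$ and $0<b<\infty$. Over all $s$, $b$ and all pairs of such sequences with the same $k$-dimensional marginals, the supremum of the difference between the loss rates lies between $c/k$ and $C/k$.*

**Remark 1.** *The upper bound also covers nonstationary traffic. Take any trace on $[0,\Theta]$ that starts and ends with an empty queue. Its periodic extension, shifted uniformly, satisfies H 1. Bursts placed at independent uniform origins modulo $\Theta$ satisfy H 3. The expected added loss per unit time on the trace differs from $\mathcal L$ by at most $b/\Theta$.*

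**Remark 2.** *Without assumptions on the cross traffic, the theorems cannot extend to two links. Let the second link receive a packet of length 3 every 4 time units. Let the first receive either nothing, or a packet of length 2 at the same instants. Probes of negligible size have identical end-to-end delays in the two cases. A flow that uses 3/4 of the first link overloads it in one case only.*

## 3. Estimation with signed weights

Fix an integer $\lambda\ge1$. It will control the trade-off between $k$ and $n$.

A *procedure* draws a random seed, which alone determines its probe instants. From the seed, the path $V$ and the probed values, it computes a finitely supported signed measure $h$. We require that, for every fixed pair of paths $(W,V)$, the mean of $h$ over the seed is a probability measure. This mean is called the *law of the output*, and all probabilities concerning the output refer to it.

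The output need not be observable. What matters is that $\int y\,h(dy)$ is observable and has the same expectation as the output.

The *weight* of a procedure is the supremum of the total variation of $h$. The procedure is *ordinary* if $h$ is always a unit point mass. It has *cost* $\gamma$ if it uses at most $\gamma\sqrt\lambda$ probes and has weight at most $e^{\gamma/\sqrt\lambda}$. We use three rules.

**R1 (sequencing).** Run a procedure $h$. Then, with a fresh seed, run a procedure $h'_y$ that may depend on the first output $y$, but whose probe instants do not. The result is $\int h'_y\,h(dy)$. The output laws compose as they do for ordinary algorithms, and the costs add. In particular, a majority or median of $O(\log(1/\epsilon))$ runs reduces a failure probability of $0.1$ to $\epsilon$.

**R2 (guessing).** Suppose that a sequence of procedures would use one of $B$ schedules of probes, according to its intermediate outputs. Choose a schedule uniformly in advance, keep only the branches that follow it, and multiply by $B$. The output law is unchanged and the weight is multiplied by $B$.

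**R3 (low degree).** Take $m$ procedures of cost $\gamma$, with outputs $o_1,\dots,o_m$ in a finite set. Let $P(o_1,\dots,o_m)$ always be a probability vector. Suppose that $P=\sum_Af_A(o_A)$, where the sum is over $M$ sets $A$ of at most $d$ indices. Choose $A$ uniformly, run only the procedures in $A$, independently, and put
$$h=M\sum_{o_A}f_A(o_A)\prod_{i\in A}h_i(o_i).$$
The output law is the one obtained by running all $m$ procedures independently and then sampling from $P$. The cost is at most $d\gamma+C_P\sqrt\lambda$, where $C_P$ depends only on the decomposition of $P$.

A *test* of a quantity $F$ with tolerance $\eta$ is a family of procedures, indexed by $y\in\mathbb R$, that share the same probes. Each outputs one of the statements "$F\ge y-\eta$" and "$F\le y+\eta$". The statement must be true with probability at least $0.9$.

**Lemma 4.** *Suppose that $F$ lies in a known interval of length $4\ell$, and that for each $\eta\le\ell$ it has a test of cost $K\ell/\eta$. Then for each $\eta\le\ell$ there is a procedure of cost $CK\ell/\eta$ whose output satisfies $E(\widehat F-F)^2\le\eta^2$.*

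Let $I(t)=\int_0^t1\{W(u)=0\}\,du$ be the cumulative idle time.

**Lemma 5.** *The idle time in an interval of length $\ell$ has a test with tolerance $\eta\le\ell$ and cost $C\ell/\eta$.*

## 4. The estimator of the queue state on one window

In the loss problem put
$$X=W+V-I.$$
Up to a constant, this is the cross work accepted in the absence of the application, plus the application work, minus the elapsed time. The application can only increase the workload, so cross work lost without it is also lost with it. Hence the added loss is the loss of a queue with buffer $b$ and net input $X$.

In the delay problem put $X=V-I$. The added backlog is served only while $W=0$. A packet sent at time $t$ therefore has delay $W(t)+\sup_{0\le u\le T}\{X(t)-X(t-u)\}$.

A *window* of length $\ell$ is a function on $[0,\ell]$ of one of the forms
$$S(u)=X(t_0+u)-X(t_0),\qquad S(u)=X(t_0)-X(t_0-u).$$
In both problems $S(u)+u$ is nondecreasing. For $b<\infty$ define
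$$q(S)=\sup_{t\le\ell}\ \min\Big\{S(t),\ b+\inf_{u\le t}S(u)\Big\}\in[0,b].\tag{1}$$

Given barriers $-\infty\le\alpha<\beta\le\infty$ and a tolerance $\eta$, an *exit test* outputs one of three statements:

- *up*: for some $t$, $S(t)\ge\beta-\eta$ and $S\ge\alpha-\eta$ on $[0,t]$;
- *down*: for some $t$, $S(t)\le\alpha+\eta$ and $S\le\beta+\eta$ on $[0,t]$;
- *none*: $\alpha-\eta\le S\le\beta+\eta$ on $[0,\ell]$.

The statement must be true with probability at least $0.9$, and the probes must not depend on the barriers.

**Lemma 6.** *For $\eta\le\ell$ there is an exit test of cost $C\ell/\eta$. It is ordinary if $\ell/\eta\le\sqrt\lambda$.*

Thus finding which barrier is reached first costs no more, up to a constant, than measuring the total idle time.

**Lemma 7.** *Let $\eta\le\ell$. In the loss problem with $\ell\ge b$, each of $\sup S$, $\inf S$ and $q(S)$ can be estimated with mean square error $\eta^2$ at cost $C\ell/\eta$. In the delay problem the same holds for $\sup S$. These procedures are ordinary if $\lambda\ge C(\ell/\eta)^2$.*

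## 5. Extension to the steady-state loss

Let $\Lambda(s,t]$ be the loss in $(s,t]$ of the queue with net input $X$, started empty at $s$. Let $S^+$ and $S^-$ be the forward and backward windows at $t_0=0$. Write $q^\pm_\ell$ for the value of (1) on $[0,\ell]$, and
$$g^\pm(\ell)=b-\operatorname{osc}_{[0,\ell]}S^\pm,$$
where osc is the supremum minus the infimum. The functions $g^\pm$ are nonincreasing.

**Lemma 8.** *In the loss problem, almost surely:*

*(a) $\Lambda(-L,L]=\Lambda(-L,0]+\Lambda(0,L]+D_L$, where $D_L=(q_L^-+q_L^+-b)^+$;*

*(b) $\Lambda(0,b]=(\operatorname{osc}_{[0,b]}X-b)^+$;*

*(c) $0\le q^\pm_L-q^\pm_\ell\le\max\{g^\pm(\ell),0\}$ for $\ell\le L$, and $q_L^-+q_L^+\le\operatorname{osc}_{[-L,L]}X$.*

The initial content changes the loss by at most $b$, so $\mathcal L=\lim E\Lambda(0,t]/t$. Put $L_j=2^jb$. Part (a) and stationarity give
$$\mathcal L=\frac{E\Lambda(0,b]}{b}+\sum_{j\ge0}\frac{E D_{L_j}}{2L_j}.\tag{2}$$
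Let $\nu$ be an independent index with $P(\nu=j)=2^{-j-1}$ for $j\ge0$. Then
$$\mathcal L=r+EU,\qquad U=\frac{\Lambda(0,b]-V(0,b]+D_{L_\nu}}{b}.$$
We have $U\in[-3,2]$, by part (b) and because $W-I$ oscillates by at most $2b$ on $[0,b]$.

Estimating each $D_{L_j}$ to within $\delta L_j$ would give an error $\delta$ at each of $\log(1/\delta)$ scales. To avoid this we use part (c): once the path has oscillated by nearly $b$, the more distant data hardly matter.

Let $\delta=2^{-J}$ for an integer $J\ge1$. Call an interval of length $\ell$ *quiet* if $b-\operatorname{osc}X>\delta\ell$ on it. Subintervals of a quiet interval are quiet. Let $\ell^\pm$ be the smallest $L_j$ such that $g^\pm(L_j)\le\delta L_j$.

**Lemma 9.** *For each sign and each $L=L_j$, there is a procedure with output $\widehat q\in[0,b]$ such that, for all fixed paths,*
$$E(\widehat q-q_L^\pm)^2\le C\delta^2\min\{L,\ell^\pm\}^2 .$$
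*It uses at most $C\sqrt\lambda/\delta$ probes and has weight at most $4J^3\exp(C/(\delta\sqrt\lambda))$.*

To treat both problems together, we also define $U$ in the delay problem. Choose an application packet uniformly and shift the application so that this packet is sent at time 0. Set $\nu=0$ and
$$U=\frac{\sup_{[0,T]}S^--V(-T,0]}{T}\in[-1,0].$$
Then $\mathcal D$ equals $T\,EU$ plus a known constant. In both problems the estimator draws $\nu$ and simulates $V$.

**Proposition 10.** *There is a universal $C_0$ with the following property. In each problem and for all $\lambda,J\ge1$, there is a procedure with at most $C_0\sqrt\lambda/\delta$ probes and weight at most $16J^6\exp(C_0/(\delta\sqrt\lambda))$, whose output $\widehat U\in[-3,2]$ satisfies*
$$E|\widehat U-U|\le C\delta,\qquad E[(\widehat U-U)^2\mid\nu]\le C\delta^24^\nu .$$
*These expectations include the paths. The probe instants do not depend on $V$.*

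## 6. Related work

Machiraju et al. [2] study what probe pairs can identify at one hop, and show that different cross traffics may look the same. Hajek and He [3] show that inputs with the same mean and autocorrelation can behave very differently in a queue. Theorem 1 and Corollary 3 give the exact order of the worst-case ambiguity for marginals of every order. We know of no earlier bound of this kind.

Probes of negligible size are the nonintrusive limit studied in [4]. Baccelli, Kauffmann and Veitch [5] formulate probing as an inverse problem and treat product-form networks in detail. The estimators in [6, 7] are nonparametric, but they require Lévy or Poisson input.

The closest statistical work concerns populations of coins. Tian, Kong and Valiant [8] and Vinayak et al. [9] estimate the distribution of the biases of $n$ coins from $k$ tosses of each, and obtain the rates $1/k$ and $1/\sqrt{k\log n}$. Our lower bound embeds that problem in a queue and uses moment matching as in [10, 11]. We claim no novelty for this method. The new fact is that a queue with arbitrary time structure is no harder than the coins.

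The upper bound borrows several tools. The Chebyshev approximation of a disjunction comes from [12, 13]. Using its square-root saving to make a recursion contract is an idea from quantum divide and conquer [14], although our estimators are classical. Lemma 4 is a form of noisy binary search [15]. Formula (1) is the explicit two-sided reflection map [16], and the proof of Lemma 8(a) is a version of the duality between reflection and absorption [17]. Sampling one term of the telescoping series (2) follows [18].

## 7. Conclusions

For one FIFO link with arbitrary stationary cross traffic, we have found the minimax accuracy with which bursts of light probes predict the loss and delay added by an application. No fixed burst length gives exact predictions. The unavoidable error decreases as $1/k$, uniformly in the buffer size, and reaching this limit takes a number of bursts exponential in $k$.

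The results have limits. The probes are assumed not to disturb the queue, and the buffer may accept part of a packet. The loss error is additive and relative to the link capacity, so it does not resolve very small loss rates. The constants are not optimized, and the estimator is not proposed as a practical tool.

## A. Proofs

We use three classical facts about polynomials [19].

- **(F1)** A $K$-Lipschitz function on $[-1,1]$ is within $CK/d$ of a polynomial of degree $d$ (Jackson).
- **(F2)** For $m\ge2$ there is a polynomial $R$ of degree $O(\sqrt m\log m)$ with $R(0)=1$ and $|R|\le0.01/m$ on $[1,m]$. It is a Chebyshev polynomial rescaled to $[1,m]$.
- **(F3)** The function $z^+$ is at distance at least $c/d$, on $[-1,1]$, from every polynomial of degree $d\ge1$ (Bernstein). By Hahn–Banach, there are two probability laws on $[-1,1]$ with the same first $d$ moments whose means of $z^+$ differ by at least $c/d$.

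### A.1. Proof of lemma 4

At stage $j=0,\dots,N-1$ we hold an interval of length $R_j=4\ell(3/4)^j$. We test its midpoint with tolerance $R_j/4$, repeating the test until the failure probability is at most $4^{-(N-j)}$. We keep the subinterval of length $3R_j/4$ allowed by the answer. The output is any point of the last interval.

If the first failure occurs at stage $j$, the error is at most $R_j$. If there is no failure, it is at most $R_N$. The mean square error is therefore at most $R_N^2\sum_{i\ge0}(4/9)^i\le2R_N^2$.

Take the first $N$ with $R_N\le\eta/2$. By R1 the cost is at most $CK\sum_j(4/3)^j(N-j)\le CK\ell/\eta$. ∎

### A.2. Proof of lemma 5

Let $p$ be the idle fraction, $\theta=y/\ell$ and $\epsilon=\eta/\ell$. A probe at a uniform instant finds the link idle with probability $p$. If $\epsilon\ge\lambda^{-1/2}$, an ordinary average of $C/\epsilon^2\le C\sqrt\lambda/\epsilon$ such probes gives the test.

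Suppose that $\epsilon<\lambda^{-1/2}$. We may assume $\theta\in[0,1]$, since otherwise a true answer is known. Let $N$ count the idle results among $\lambda$ uniform probes. Let $\xi(N)$ be $(N-\lambda\theta)/\sqrt\lambda$ truncated to $[-5,5]$. Its mean $f(p)$ is nondecreasing, and
$$f'(p)=\lambda\,E[\xi(N'+1)-\xi(N')],\qquad N'\sim\mathrm{Bin}(\lambda-1,p).$$
If $|p-\theta|\le\lambda^{-1/2}$, Chebyshev's inequality gives $|N'-\lambda\theta|\le4\sqrt\lambda$ with probability at least $1/2$. Hence $f'(p)\ge\sqrt\lambda/2$ there.

So $z=(\xi(N)-f(\theta))/10$ lies in $[-1,1]$. When $|p-\theta|\ge\epsilon$, its mean has the sign of $p-\theta$ and modulus at least $\kappa=\epsilon\sqrt\lambda/20$.

By (F1) there is a polynomial $\sum_jc_jz^j$ of degree $d\le C/\kappa$ that maps $[-1,1]$ into $[0,1]$, is at least $0.9$ on $[\kappa,1]$, and is at most $0.1$ on $[-1,-\kappa]$. Its Chebyshev coefficients are at most 2 in modulus, so $\sum|c_j|\le e^{Cd}$.

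With independent copies $z_1,\dots,z_d$, put $H=\sum_jc_jz_1\cdots z_j$. Give mass $H$ to the statement "$p\ge\theta-\epsilon$" and mass $1-H$ to the other statement. The mean of $H$ is the value of the polynomial at $Ez$, so this is a test. It uses $d\lambda\le C\sqrt\lambda/\epsilon$ probes and has weight at most $\exp(C/(\epsilon\sqrt\lambda))$. ∎

### A.3. Proof of lemma 6

Put $x=\ell/\eta\ge1$, and let $m$ be a large universal integer to be fixed below.

*Base case: $x\le m\sqrt\lambda$.* Divide the window into $N=\lceil40x^2\rceil$ equal cells. Probe the endpoints of the cells and one uniform point in each cell. This gives estimates of $S$ at the grid points. Their errors are partial sums of independent centred terms, each bounded by $\ell/N$. By Kolmogorov's inequality, all the errors are at most $\eta/2$ with probability at least $0.9$.

Answer *up* or *down* according to the first estimate outside $[\alpha,\beta]$, and *none* if there is no such estimate. Since $S(u)+u$ is nondecreasing, we have on each cell $[u_i,u_{i+1}]$
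$$S(u_i)-\eta/2\le S(u)\le S(u_{i+1})+\eta/2 .$$
The answer is therefore true whenever all the errors are at most $\eta/2$. The procedure is ordinary, and its cost is at most $Cx^2/\sqrt\lambda\le Cmx$.

*Recursive case: $x>m\sqrt\lambda$.* Divide the window into $m$ equal blocks. For block $i$ define the following procedure.

1. Estimate the value of $S$ at the start of the block to within $\eta/2$, with failure probability at most $1/(200m)$. This needs two values of $W$ and one idle time. By Lemmas 4 and 5 it costs $Cx\log m$.
2. Subtract this estimate from both barriers. Run the exit test of the block with tolerance $\eta/2$, repeating it $O(\log m)$ times, and take the most frequent answer $o_i$. That answer occurs in at least a third of the runs, so it is false with probability at most $1/(200m)$.

Imagine that the $m$ procedures are run independently. With probability at least $0.99$ none of them fails. Let $o$ be the first $o_i$ different from *none*, or *none* if there is no such $o_i$. When nothing fails, $o$ is a true statement for the whole window with tolerance $\eta$.

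For $a\in\{\text{up},\text{down}\}$ use (F2) to define
$$P_a=\sum_{i=1}^m1\{o_i=a\}\;R\big(\#\{j<i:\ o_j\ne\text{none}\}\big).$$
Then $|P_a-1\{o=a\}|\le0.01$ for all values of $o_1,\dots,o_m$. Give probability $(P_a+0.01)/1.04$ to each $a$, and the remainder to *none*. This is always a probability vector, and it gives mass at least $0.96$ to $o$. Sampling from it is thus an exit test. Each of its coordinates is a sum of functions of $O(\sqrt m\log m)$ of the $o_i$.

Let $\gamma(x)$ denote the cost of the exit test. By R3,
$$\gamma(x)\le C\sqrt m\,\log^2m\ \big[\gamma(2x/m)+x\big]+C_m\sqrt\lambda ,$$
where $C$ does not depend on $m$. Fix $m$ so that $2C\log^2m/\sqrt m\le1/2$. Since $\sqrt\lambda\le x$, induction on the depth of the recursion gives $\gamma(x)\le Kx$ for a universal $K$. ∎

### A.4. Proof of lemma 7

The barriers $(-\infty,y)$ give a test of $\sup S$, and the barriers $(y,\infty)$ give a test of $\inf S$.

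For $q$ use the barriers $(y-b,y)$. By (1), *up* implies $q\ge y-\eta$ and *none* implies $q\le y+\eta$. Suppose that *down* holds at time $t$. In (1), the first entry of the minimum is at most $y+\eta$ up to time $t$, and the second is at most $y+\eta$ afterwards. So again $q\le y+\eta$.

Each quantity lies in a known interval of length $4\ell$. Indeed $q\in[0,b]$, and the part of $S$ that does not come from $V$ is bounded by $2\ell$. Apply Lemma 4. It uses only tolerances of at least $c\eta$, which gives the last assertion. ∎

### A.5. Proof of lemma 8

(a) Cut a window into monotone pieces with increments $x_1,\dots,x_p$. Write $[z]=\min\{b,z^+\}$. One piece takes the content $y$ to $[y+x]$ and loses $(y+x-b)^+$. From (1),
$$q(x_1,\dots,x_p)=[x_1+q'],\qquad q'=q(x_2,\dots,x_p).$$
For the backward window this is the queue recursion. Hence $q_L^-$ is the content at time 0 of the queue started empty at $-L$.

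Let $\Lambda_y$ be the loss from initial content $y\in[0,b]$. We claim that $\Lambda_y=\Lambda_0+(y+q-b)^+$. By induction on $p$,
$$\begin{aligned}\Lambda_y(x_1,\dots,x_p)-\Lambda_0(x_2,\dots,x_p)&=(y+x_1-b)^++([y+x_1]+q'-b)^+\\&=(y+x_1+q'-b)^+.\end{aligned}$$
Subtracting the case $y=0$ leaves $(y+[x_1+q']-b)^+$, which proves the claim. Apply it to the forward window with $y=q^-_L$.

(b) On $[0,b]$ the path cannot fall by more than $b$. So it cannot rise by more than $b$ before its infimum, and the queue reaches that time empty and without loss. After an overflow, the queue cannot idle again within the interval. The loss is therefore the amount by which the supremum exceeds the infimum plus $b$.

(c) The terms of (1) with $t>\ell$ are at most $b+\inf_{[0,\ell]}S$. On the other hand,
$$q_\ell\ge\min\Big\{\sup_{[0,\ell]}S,\ b+\inf_{[0,\ell]}S\Big\}.$$
This gives the first assertion. The second follows from $q\le\sup S$. ∎

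### A.6. Proof of lemma 9

We drop the sign and write $\ell^*$ for $\ell^\pm$. Start with $\ell_0=\eta_0=b$. At step $i=0,\dots,J-1$, estimate $g(\ell_i)$ to within $\eta_i/2$, with failure probability at most $8^{-(J-i)}$. If the estimate is at most $\eta_i$, halve $\eta$. Otherwise double $\ell$.

In either case the ratio doubles, so $\ell_i/\eta_i=2^i$. By Lemma 7, step $i$ costs $C2^i(J-i)$. Finally, put $\widehat\ell=\min\{L,\ell_J\}$ and estimate $q_{\widehat\ell}$ with mean square error $(\delta\widehat\ell)^2$, truncating the result to $[0,b]$. This costs $C/\delta$.

*Accuracy.* As long as no step has failed,
$$g(\ell_i)\le3\eta_i,\qquad \ell_i\le\ell^*.\tag{3}$$
Both inequalities hold at the start. Halving occurs only if $g(\ell_i)\le3\eta_i/2$. Doubling does not increase $g$, and it occurs only if $g(\ell_i)>\eta_i/2\ge\delta\ell_i$, in which case $\ell^*\ge2\ell_i$. So (3) is preserved.

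Let $i$ be the first step that fails, with $i=J$ if none does. Then (3) holds at $i$, and
$$\ell_i\le\ell_J\le2^{J-i}\ell_i,\qquad \eta_i=2^{J-i}\delta\ell_i .$$
Hence $\delta\widehat\ell\le2^{J-i}\delta\min\{L,\ell^*\}$. If $\ell_J\ge L$, then $q_{\widehat\ell}=q_L$. Otherwise Lemma 8(c) gives
$$|q_L-q_{\widehat\ell}|\le3\eta_i\le3\cdot2^{J-i}\delta\min\{L,\ell^*\}.$$
Since $\sum_i4^{J-i}8^{-(J-i)}\le2$, the error bound follows.

*Choice of the probes in advance.* The probes of step $i$ depend on $\ell_i$, which has at most $i+1$ possible values. Put $J_0=(J-\lceil2\log_2J\rceil)^+$.

For $i<J_0$, send the probes for all these values. The total cost of these steps is at most $CJ^22^{J_0}\le C/\delta$.

The remaining schedule is determined by $\ell_{J_0}$ and the last $J-J_0$ moves. It has at most $4J^3$ values, and we guess it by R2. The remaining steps cost $C\sum_i2^i(J-i)\le C/\delta$. ∎

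### A.7. Proof of proposition 10

In the delay problem, apply Lemma 7 with $\ell=T$ and $\eta=\delta T$.

In the loss problem, estimate $\Lambda(0,b]$ with mean square error $C\delta^2b^2$, by Lemmas 7 and 8(b). Given $\nu=j$, estimate $D_{L_j}$ by $\widehat D=(\widehat q^{\,-}+\widehat q^{\,+}-b)^+$, using Lemma 9 twice. Form $\widehat U$ and truncate it to $[-3,2]$. The bounds on the probes, the weight and the mean square error follow at once.

Let $e_j=E|\widehat D-D_{L_j}|$ for fixed paths. It remains to prove that
$$\sum_{j\ge0}\frac{Ee_j}{L_j}\le C\delta .\tag{4}$$
Let $B_j$ be the event that $[-L_j,L_j]$ is quiet. Let $\pi_j$ be the probability that an interval of length $L_j$ is quiet. By stationarity it does not depend on the position of the interval.

*Outside $B_j$.* Lemma 9 gives
$$\frac{e_j}{L_j}\le C\delta\sum_\pm\Big(1\{\ell^\pm>L_j\}+\frac{\ell^\pm}{L_j}\,1\{\ell^\pm\le L_j\}\Big).$$
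For each sign, the second terms sum over $j$ to at most 2. The event $\{\ell^\pm>L_j\}$ has probability $\pi_j$ and contains $B_j$, which has probability $\pi_{j+1}$. So the first terms contribute at most $\sum_j(\pi_j-\pi_{j+1})\le1$.

*On $B_j$.* Put $G_j=b-\operatorname{osc}_{[-L_j,L_j]}X>\delta L_{j+1}$. By Lemma 8(c), $q^-_{L_j}+q^+_{L_j}-b\le-G_j$, so $D_{L_j}=0$. The inequality $(z-G)^+\le z^2/G$ and Lemma 9 give $e_j\le C\delta^2L_j^2/G_j$. By stationarity, $G_j$ has the law of $g^+(L_{j+1})$. The contribution to (4) is therefore at most
$$C\delta\;E\sum_j\frac{\delta L_j}{g^+(L_{j+1})}\,1\{g^+(L_{j+1})>\delta L_{j+1}\}.$$
Let $i$ be the last index for which the indicator equals one. Since $g^+$ is nonincreasing, the sum is at most $\sum_{j\le i}L_j/L_{i+1}\le1$. This proves (4). ∎

### A.8. Proof of the upper bounds

Since $U$ is bounded, we may assume throughout that $k$ exceeds any given universal constant.

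*Theorem 1.* Take $\lambda=1$, and let $1/\delta$ be the largest power of two not exceeding $(k-1)/C_0$. The measure $h$ depends on $W$ through at most $k-1$ values. So the joint law of $W(0)$ and $\widehat U$ is determined by the marginals of order $k$. The bounds on $\mathcal L$ and $\mathcal D$ follow from $E|\widehat U-U|\le C/k$.

The delay of a given packet is $W(0)+TU$ plus a known constant. Under either cross traffic it is within $CT/k$, in mean, of a variable with one and the same law. This gives the Wasserstein bound.

*Theorem 2.* We may assume $k\le n$, since otherwise we use only $n$ probes per burst. Put
$$d=\min\{k,\tfrac1{32}\log n\},\qquad\lambda=\lceil k/d\rceil .$$
Let $1/\delta$ be the largest power of two not exceeding $\sqrt{kd}/(4C_0)$. If this is less than 2, the bound is trivial. Otherwise $\delta\le C\varrho$, and Proposition 10 uses at most $k/2$ probes with weight
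$$w\le16J^6e^{d}\le Cn^{1/16}.$$

If $k\le\sqrt n$, average $Z=\int y\,h(dy)$ over the bursts. The bias is at most $C\delta$. The standard deviation is at most $Cn^{-7/16}\le C/\sqrt{k\log n}$.

If $k>\sqrt n$, use the other $k/2$ probes for a control variate. Apply Lemma 7 directly to the full windows that define $U$, with $\ell/\eta$ of order $\sqrt k$ and with a parameter $\lambda$ of order $k$. This gives an ordinary estimate $U_0\in[-3,2]$ with $E[(U_0-U)^2\mid\nu]\le C4^\nu/k$.

Put $\Delta_j=2^jk^{-1/4}$, let $\tau_j$ denote truncation to $[-\Delta_j,\Delta_j]$, and set
$$Z=U_0+\int\tau_\nu(y-U_0)\,h(dy).$$
The truncation has no effect when $\Delta_\nu\ge5$. Since $\delta\le C/\sqrt k$ and $\log n\le2\log k$,
$$|EZ-E\widehat U|\le\sum_{j:\ \Delta_j<5}2^{-j}\,\frac{C4^j/k}{\Delta_j}\le Ck^{-3/4}\log k\le C\varrho .$$
Moreover,
$$EZ^2\le C+Cw^2\sum_j2^{-j}\min\{25,\Delta_j^2\}\le C+Cw^2k^{-1/4}\le C.$$
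The average of $Z$ over the bursts therefore estimates $EU$ with error at most $C(\varrho+n^{-1/2})\le C\varrho$. ∎

### A.9. Proof of the lower bounds

Draw $\theta\in[0,1]$ at random. Divide time into slots of length $\sigma\le b$, with a uniform phase. Given $\theta$, each slot independently begins with a cross packet of length $\sigma$ with probability $\theta$.

As $\sigma\to0$, $W$ tends to 0 and $I(t)$ tends to $(1-\theta)t$, uniformly on bounded intervals and in probability. The variable $U$ is bounded and continuous under this convergence. In the limit, the constant-rate flow is served at rate $1-\theta$. Hence
$$\mathcal L\to E(\theta-\tfrac12)^+,\qquad \mathcal D\to\frac T{2N}+\frac{N-1}{2N}\,T\,E(\theta-\tfrac12)^+ .$$
So it suffices to separate two values of $E(\theta-\frac12)^+$ and then take $\sigma$ small.

For $1\le d\le k$, put $\epsilon=\sqrt{d/(4ek)}$ and $\theta=(1+\epsilon z)/2$, where $z$ has one of the two laws in (F3). The two values of $E(\theta-\frac12)^+$ differ by at least $c/\sqrt{kd}$.

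*Theorem 1.* Take $d=k$, and redraw $\theta$ independently every $M$ slots, with a uniform phase. Both processes are ergodic. The probability of any pattern on $k$ slots is a polynomial in the first $k$ moments of $\theta$, so the marginals of order $k$ coincide. The limits above are recovered by letting $M\to\infty$ first.

*Theorem 2.* Keep $\theta$ constant in time. Any burst can be simulated from $k$ tosses of a coin with bias $\theta$. Written as signs $s_1,\dots,s_k$, these tosses have density $E\prod_i(1+\epsilon zs_i)$ with respect to the uniform law. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$4\sum_{p>d}\binom kp\epsilon^{2p}\le4\sum_{p>d}4^{-p}.$$
The total variation distance for one burst is thus at most $2^{-d}$, and it is zero if $d=k$.

With $d=\min\{k,\lceil\log_22n\rceil\}$, the distance for $n$ bursts is at most $1/2$. Le Cam's two-point inequality gives a worst-case error of at least
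$$\frac c{\sqrt{kd}}\ge c\Big(\frac1k+\frac1{\sqrt{k\log n}}\Big).$$

Finally, let $\theta\in\{0,1\}$, with $P(\theta=1)$ equal to $1/2$ or to $1/2+1/(4\sqrt n)$. Even if each burst reveals its $\theta$, Pinsker's inequality bounds the total variation distance by $1/2$. This gives the term $c/\sqrt n$. ∎

### A.10. Proof of corollary 3

Spread each $a_i$ uniformly over a unit slot, with a uniform phase, to obtain a rate $a(t)$. The net input is $X=V-I$, with $V(t)=(1-s)t$ and $I(t)=\int_0^t(1-a)$. Replace the idle indicator at time $t$ by a fresh coin with bias $1-a(t)$.

The proofs of Lemmas 5 to 9 and Proposition 10 apply with the term $W$ omitted. They use only that $X$ is piecewise monotone with stationary increments, that $X(t)+t$ is nondecreasing, and that a probe gives an unbiased bit for the derivative of $I$. The argument for Theorem 1 then gives the upper bound.

For the lower bound take $s=1/2$, and let the $a_i$ be conditionally independent Bernoulli variables with parameter $\theta$. Use the two laws of $\theta$ from A.9 with $d=k$. As $b\to\infty$, the loss rate tends to $E(\theta-\frac12)^+$. ∎

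## References

[1] P. Belzarena, L. Aspirot, End-to-end quality of service seen by applications: a statistical learning approach, Computer Networks 54 (2010).

[2] S. Machiraju, D. Veitch, F. Baccelli, A. Nucci, J. Bolot, Theory and practice of cross-traffic estimation, ACM SIGMETRICS (2005) 400–401.

[3] B. Hajek, L. He, On variations of queue response for inputs with the same mean and autocorrelation function, IEEE/ACM Transactions on Networking 6 (1998).

[4] F. Baccelli, S. Machiraju, D. Veitch, J. Bolot, The role of PASTA in network measurement, ACM SIGCOMM (2006).

[5] F. Baccelli, B. Kauffmann, D. Veitch, Inverse problems in queueing theory and Internet probing, Queueing Systems 63 (2009) 59–107.

[6] L. Ravner, O. Boxma, M. Mandjes, Estimating the input of a Lévy-driven queue by Poisson sampling of the workload process, Bernoulli 25 (2019).

[7] R. Jacobovic, B. Kobzantsev, Nonparametric inference from possibly unstable M/G/1 workload observations, arXiv:2607.08472 (2026).

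[8] K. Tian, W. Kong, G. Valiant, Learning populations of parameters, NeurIPS (2017).

[9] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade, Maximum likelihood estimation for learning populations of parameters, ICML (2019).

[10] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probability Theory and Related Fields 113 (1999).

[11] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Annals of Statistics 39 (2011).

[12] N. Linial, N. Nisan, Approximate inclusion-exclusion, Combinatorica 10 (1990).

[13] N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Computational Complexity 4 (1994).

[14] A. M. Childs, R. Kothari, M. Kovacs-Deak, A. Sundaram, D. Wang, Quantum divide and conquer, arXiv preprint (2022).

[15] U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM Journal on Computing 23 (1994).

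[16] Ł. Kruk, J. Lehoczky, K. Ramanan, S. Shreve, An explicit formula for the Skorokhod map on $[0,a]$, Annals of Probability 35 (2007).

[17] D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes, Annals of Probability 4 (1976).

[18] C.-H. Rhee, P. W. Glynn, Unbiased estimation with square root convergence for SDE models, Operations Research 63 (2015).

[19] R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.
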